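# The price of delayed exploration in finite horizon adaptive linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colin, Hjalmarsson and Bombois showed that an approximate model of the regret in adaptive linear quadratic control is minimized by immediate exploration. We ask whether exploration has to be immediate in the control problem itself, and what a delay costs. For single-input systems of any order, we prove that every asymptotically optimal policy explores immediately and then acts as a constant controller. The margin is however very small. If only a fraction $\alpha<1$ of the optimal exploration is allowed in the first fraction $\varepsilon$ of the horizon, the model predicts a relative loss proportional to $\varepsilon$. The true loss is $\exp(-(\kappa+o(1))/\varepsilon)$, and we compute $\kappa$ exactly. For first order systems, $\kappa=\min\{\alpha,3-\sqrt5\}/2$.

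## 1. Introduction

When both state matrices are unknown, a linear quadratic adaptive controller (LQAC) must excite the system in order to learn the optimal gain. A regret of order $\sqrt T$ over $T$ steps, up to logarithmic factors, is achieved by optimism [Abbasi-Yadkori and Szepesvári, 2011] and by certainty equivalence with a decaying excitation [Mania et al., 2019; Jedra and Proutiere, 2021]. Matching local minimax lower bounds are given in [Simchowitz and Foster, 2020; Ziemann and Sandberg, 2021], and the local rates for structured models are classified in [Liu, 2026]. Exact asymptotics for one algorithm are derived in [Wang and Janson, 2021].

The timing of the excitation was studied in [Colin et al., 2022]. There, the regret is modeled as the excitation energy plus a sum of inverse Fisher informations. The minimizer of this model is either *lazy* (no excitation) or *immediate* (all excitation at the start), and it is immediate in the case corresponding to LQAC. The same alternative holds for a model of static nonlinear problems [Wang et al., 2024]. The closest result on actual policies is [Gradina, 2026]. It treats a scalar repeated decision problem in which only injected probes are informative. The model is then exact, and probing as early as the constraints allow is Bayes optimal.

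In LQAC, changes of the feedback gain are informative too, so the two terms of the model cannot be separated. This leaves open whether a policy can explore late without losing anything. The question has a practical side, since [Colin et al., 2022] point out that a system may not tolerate the initial pulse.

We show that a delay always increases the leading constant of the regret. The increase is exponentially small in the inverse of the delay, and we determine the exponent. We know of no earlier result of either kind for LQAC.

Several tools are borrowed. The hard parameter directions and the gain derivative along them come from [Simchowitz and Foster, 2020]. Measuring information by the dispersion of the actions is familiar from dynamic pricing [Keskin and Zeevi, 2014]. Our lower bound adapts the sphere-packing change of measure of coding theory [Shannon et al., 1967], and our upper bound starts with an exponential-cost regulator [Jacobson, 1973]. The limiting problem resembles feedback coding under a peak energy constraint [Wyner, 1968].

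**Notation.** The Euclidean or Frobenius norm is $|\cdot|$. The symbols $O_P$ and $o_P$ denote orders in probability. The positive constants $c,C$ may change from line to line. Times such as $\varepsilon T$ are rounded down.

## 2. System and control objective

### 2.1 Considered system

Let
$$x_{t+1}=Ax_t+Bu_t+e_{t+1},\qquad x_0=0,$$
where $x_t\in\mathbb R^n$ is measured, $u_t\in\mathbb R$, and the $e_t$ are independent $N(0,\Sigma_e)$ with known $\Sigma_e\succ0$. The parameter $\theta=(A,B)$ is unknown. A *policy* is any causal, possibly randomized, rule for choosing $u_t$. It may depend on the horizon $T$.

### 2.2 Linear quadratic control

The stage cost is $x^\top Qx+ru^2$ with $Q\succ0$ and $r>0$. Let $P_\theta$ be the stabilizing solution of the Riccati equation and $g_\theta=r+B^\top P_\theta B$. The optimal feedback is $u=K_\theta x$ with $K_\theta=-g_\theta^{-1}B^\top P_\theta A$.

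Fix a stabilizable $\theta_0=(A_0,B_0)$ with $A_0\neq0$, and write $P,g,K_0$ for the values at $\theta_0$. Put $L=A_0+B_0K_0$ and let $\Sigma$ solve $\Sigma=L\Sigma L^\top+\Sigma_e$. Define
$$H=\Sigma^{1/2}L^\top P\Sigma_ePL\,\Sigma^{1/2},\qquad \gamma=\operatorname{tr}H,\qquad \Lambda=H/\gamma .$$
We have $\gamma>0$ because $L=(I+B_0B_0^\top P/r)^{-1}A_0\ne0$. The nonzero eigenvalues of $\Lambda$ are denoted $\mu_1\ge\dots\ge\mu_m$. They sum to one.

The controller knows that $\theta$ lies in
$$\Theta_T=\{\theta:|\theta-\theta_0|\le T^{-\beta}\},\qquad \beta\in(1/8,1/4)\text{ fixed}.$$
This set is much wider than the accuracy $T^{-1/4}$ that exploration has to deliver.

## 3. Regret and previous results

### 3.1 Regret and exploration energy

The regret $R_T(\theta)$ is the expected cost over $0\le t<T$, minus that of the feedback $K_\theta$.

A general policy has no designated external excitation. We therefore measure exploration by the part of the input that no constant feedback explains:
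$$N_t=g\,\min_K\sum_{j<t}(u_j-Kx_j)^2 .$$
This quantity is nondecreasing in $t$. The observed information about $B$, after elimination of $A$, is exactly $(N_t/g)\Sigma_e^{-1}$.

### 3.2 What the regret model predicts

Take Problem 1 of [Colin et al., 2022] in its scalar form, with weight $\gamma$ and no information from the noise. It minimizes $N_T+\sum_{t\le T}\gamma/N_t$. The solution is immediate, $N_t\equiv\sqrt{\gamma T}$, with value $2\sqrt{\gamma T}$.

Now impose $N_{\varepsilon T}\le\alpha\sqrt{\gamma T}$, where $\alpha<1$ and $\varepsilon\le1-\alpha^2$. As $T\to\infty$, the relative increase of the value tends to
$$\frac{\varepsilon}{2\alpha}+\sqrt{1-\varepsilon}-1=\frac{1-\alpha}{2\alpha}\,\varepsilon+O(\varepsilon^2).\tag{1}$$

## 4. The price of a delay

### 4.1 Problem statement

Let $\varepsilon,\alpha\in(0,1)$. A sequence of policies, one for each horizon, is *$(\varepsilon,\alpha)$-delayed* if
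$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta_T}\frac{\mathbb E_\theta N_{\varepsilon T}}{\sqrt{\gamma T}}\le\alpha .$$

**Problem 1.** With the infimum taken over all $(\varepsilon,\alpha)$-delayed sequences, determine
$$\Delta(\varepsilon,\alpha)=\inf\ \limsup_{T\to\infty}\ \sup_{\theta\in\Theta_T}\frac{R_T(\theta)}{2\sqrt{\gamma T}}-1 .$$

### 4.2 Solution and interpretation

The function
$$\Psi(\lambda)=\lambda+\sum_{j=1}^m\frac{\lambda\mu_j}{1-2\lambda\mu_j}$$
increases from $0$ to $\infty$ on $[0,1/(2\mu_1))$. Let $\kappa_*$ be the solution of $\Psi(\kappa_*)=2$ in this interval, and put
$$\kappa(\alpha)=\min\Big\{\frac{\alpha}{2\mu_1},\ \kappa_*\Big\}.$$

**Theorem 1.** *For all $\varepsilon,\alpha\in(0,1)$ we have $\Delta(\varepsilon,\alpha)>0$. Moreover,*
$$\lim_{\varepsilon\to0}\ \varepsilon\log\Delta(\varepsilon,\alpha)=-\kappa(\alpha).$$

The next theorem justifies the normalization by $2\sqrt{\gamma T}$ and describes the optimal policies. Write
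$$\tilde L=A+BK_0-L,\qquad \tilde B=B-B_0,\qquad T'=T-\lceil T^{1/4}\rceil .$$
Let $\Pi_T$ be the prior under which the columns of $\tilde L$ are $N(0,\Sigma_e/\nu_1)$ and $\tilde B$ is $N(0,\Sigma_e/\nu_2)$, all independent, with $\nu_1=T^{3/4}$ and $\nu_2=\sqrt T/\log T$. It satisfies $\Pi_T(\Theta_T)\to1$.

**Theorem 2.** *Every sequence of policies satisfies $\liminf_T\sup_{\Theta_T}R_T/\sqrt{\gamma T}\ge2$, and some sequences have limit $2$. For any sequence with limit $2$, any $\varepsilon\in(0,1)$, and $\theta$ drawn from $\Pi_T$,*
$$N_{\varepsilon T}=(1+o_P(1))\sqrt{\gamma T},\qquad \min_K\sum_{\varepsilon T\le t<T'}(u_t-Kx_t)^2=o_P(\sqrt T).$$

**Proof.** Both theorems are proved in the appendix.

Thus the model identifies the optimal policies correctly, but (1) greatly overstates the penalty for departing from them. To see why, let $\bar K_T$ be the minimizer defining $N_T$. It is the time average of the gains that were used. Least-squares orthogonality gives
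$$g\sum_{t<T}(u_t-K_\theta x_t)^2=N_T+g\sum_{t<T}\big((\bar K_T-K_\theta)x_t\big)^2,$$
and the expectation of the left side is essentially the regret. Only the total exploration and the *average* gain matter. An early gain error can therefore be cancelled by a later error of opposite sign, and both errors count as useful exploration.

This correction produces information, which revises the estimate and calls for a further correction. The average also becomes harder to move as time passes. The price of a delay comes from the impossibility of completing this sequence of corrections.

## 5. An abstract tracking problem

Normalize the information so that its optimal level is $1$, and use it as the clock. In suitable units, moving the average gain by $\xi$ between times $tT$ and $t'T$ creates at least $|\xi|^2/(1/t-1/t')$ units of information. Hence $1/t$ acts as a budget, of which about $1/\varepsilon$ remains at time $\varepsilon T$. In the problem below, $Z$ stands for the estimated optimal gain and $X$ for the average gain.

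**Problem 2.** Fix $a\in(0,1)$ and $s>0$. Let $(Z(i))_{i\ge a}$ be a continuous process in $\mathbb R^m$ with
$$dZ_j(i)=\sqrt{\mu_j}\;i^{-1}\,dW_j(i),$$
where $W$ is a standard Brownian motion for a filtration $(\mathcal G_i)$. A *strategy* consists of a stopping time $\iota\ge a$ and an adapted absolutely continuous process $X$, constant after $\iota$, such that
$$f(i):=\int_a^i|\dot X|^2\le s\quad\text{for all } i.$$
With $D=Z-X$, the loss is $F(\iota)$, where
$$F(i)=|D(i)|^2+\frac{(i-1)^2}{i}.$$

We use two values of this problem:

- $V_-(a,s)$ is the infimum of $\mathbb E\min\{F(\iota),1\}$ over all filtrations, initial values $D(a)$, and strategies with $\iota\le2$.
- $V_+(a,s)$ is the infimum of $\mathbb EF(\iota)$ when $Z(a)=X(a)=0$ and the filtration is generated by $Z$.

**Theorem 3.** *As $s\to\infty$,*
$$V_-(a,s)\ge e^{-\kappa(a)s-o(s)},\qquad V_+(a,s)\le e^{-\kappa(a)s+o(s)} .$$

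**Proof.** See Appendices A and B.

The two terms of $\kappa$ describe two ways to fail. The term $a/(2\mu_1)$ is the exponent of one large revision of the estimate, which the average gain cannot follow. The term $\kappa_*$ is the exponent of the loss left by a long run of small corrections.

## 6. Example

The example of [Colin et al., 2022] has $n=1$, $A_0=0.45$ and $B_0=0.67$. For any first order system, $\mu_1=1$ and $\Psi(\lambda)=2$ becomes $\lambda^2-3\lambda+1=0$. Therefore
$$\Delta(\varepsilon,\alpha)=\exp\Big(-\frac{\min\{\alpha,\,3-\sqrt5\}+o(1)}{2\varepsilon}\Big).$$
The exponent does not depend on the system, the weights or the noise variance. It stops increasing at $\alpha=3-\sqrt5\approx0.764$, so withholding $1\%$ of the exploration gives the same exponent as withholding $20\%$.

In general $(3-\sqrt5)/2\le\kappa_*<1$. If the $m$ eigenvalues are equal, then $\kappa_*=(m+2-\sqrt{m^2+4})/2$.

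## 7. Discussion and conclusions

On the basis of simulations, [Colin et al., 2022] suggested that adaptation may be useless once an immediate exploration has been made. Theorem 2 shows that, to leading order, optimal policies cannot behave in any other way. Theorem 1 shows that nearly optimal policies can. A relative loss $\eta$ permits a fixed share of the exploration to be postponed by a fraction of order $1/\log(1/\eta)$ of the horizon, whereas the model permits a fraction of order $\eta$.

The results are local, and $T$ tends to infinity before $\varepsilon$ tends to zero. They do not say how long the horizon must be for the effect to be visible. Systems with several inputs, for which the information is a matrix, remain open.

# Appendix

## A. Proof of the lower bound in Theorem 3

All estimates below are uniform over strategies with $\iota\le2$ and over $D(a)$.

### A.1 The exponent $a/(2\mu_1)$

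Fix $\eta\in(0,1-a)$ and consider the event
$$|Z_1(1-\eta)-X_1(a)|\ge\sqrt{(1+\eta-a)s}+2,\qquad \sup_{|i-1|\le\eta}|Z_1(i)-Z_1(1-\eta)|\le1 .$$
Its probability is at least
$$\exp\Big(-\frac{(1+\eta-a)\,s}{2\mu_1\,(1/a-1/(1-\eta))}-o(s)\Big).$$
By the Cauchy–Schwarz inequality, $X$ moves by at most $\sqrt{(1+\eta-a)s}$ on $[a,1+\eta]$. On the event, therefore, either $|\iota-1|>\eta$ or $|D(\iota)|\ge1$, and so $F(\iota)\ge\eta^2/2$. Letting $\eta\to0$ gives $V_-\ge e^{-as/(2\mu_1)-o(s)}$.

### A.2 The exponent $\kappa_*$

**A change of measure.** Suppose that $\mathbb P_1$ is obtained from $\mathbb P_2$ by Girsanov's theorem, adding to $Z$ a drift $\omega$ whose energy $\sum_j\int\omega_j^2\,i^2\mu_j^{-1}di$ is surely at most $\mathcal E$. Hölder's inequality gives $\mathbb P_1(E)\le e^{(p-1)\mathcal E/2}\,\mathbb P_2(E)^{1-1/p}$ for every event $E$ and $p>1$. Optimizing in $p$, and using symmetry, we obtain
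$$\Big|\sqrt{-\log\mathbb P_1(E)}-\sqrt{-\log\mathbb P_2(E)}\Big|\le\sqrt{\mathcal E/2}.\tag{2}$$

Put $\chi_j=2\kappa_*\mu_j<1$ and split the budget as
$$s=s_0+s_1+\dots+s_m,\qquad s_j=\frac{\mu_js_0}{(1-\chi_j)^2}\quad(j\ge1).$$
Let $\varrho=e^{-s_0/2}$. Let $\sigma$ be the minimum of $\iota$ and the first time at which $f=s-s_0$. Define
$$\mathcal A=\{|D(\sigma)|\le\varrho,\ |\sigma-1|\le\varrho^2\}.$$

**Step 1: the probability of $\mathcal A^c$.** Let $\tilde X_j$ be $X_j$, frozen when $\int_a^i\dot X_j^2$ reaches $s_j$. Since $f(\sigma)\le s_1+\dots+s_m$, at least one $j$ has $\tilde X_j(\sigma)=X_j(\sigma)$.

On $[1-\varrho^2,1+\varrho^2]$, the process $\tilde X_j$ stays within $\varrho\sqrt s$ of $\tilde X_j(1)$. The oscillation of $Z$ on this interval exceeds $\varrho s$ with probability at most $Ce^{-cs^2}$. Outside that exceptional event, $\mathcal A$ is contained in the union of the events
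$$E_j=\{|Z_j(1)-\tilde X_j(1)|\le3\varrho s\}.$$

Fix $\eta\in(0,1-\chi_1)$. Let $\mathbb Q$ give each $Z_j$ the drift $(\chi_j+\eta)\dot{\tilde X}_j$ on $[a,1]$. Let $\mathbb Q_j$ be defined in the same way, except that coordinate $j$ has drift $\dot{\tilde X}_j$.

Under $\mathbb Q_j$, the process $Z_j-\tilde X_j$ has no drift, so $\mathbb Q_j(E_j)\le C\varrho s$. Because $i\le1$, the measures $\mathbb Q$ and $\mathbb Q_j$ differ by a drift of energy at most
$$(1-\chi_j-\eta)^2s_j/\mu_j\le(1-\eta)^2s_0 .$$
By (2), $\mathbb Q(E_j)\to0$. Hence $\mathbb Q(\bigcap_jE_j^c)\ge1/2$ for large $s$.

The original measure and $\mathbb Q$ differ by a drift of energy at most $\sum_j(\chi_j+\eta)^2s_j/\mu_j$. Applying (2) again and letting $\eta\to0$ yields
$$\mathbb P(\mathcal A^c)\ge\exp\Big(-\sum_{j=1}^m\frac{\chi_j^2s_j}{2\mu_j}-o(s)\Big).\tag{3}$$

**Step 2: the loss on $\mathcal A^c$.** Since $\sum_j\mu_j=1$, Itô's formula gives
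$$dF=(1-2D^\top\dot X)\,di+2D^\top dZ .$$
For $\eta\in(0,1)$ we have $2D^\top\dot X\le1-\eta+F|\dot X|^2/(1-\eta)$. After $\sigma$, the drift of $e^{(f-f(\sigma))/(1-\eta)}F$ is thus at least $\eta$. Also $f(\iota)-f(\sigma)\le s_0$. Writing $\mathbb E_\sigma$ for conditional expectation given $\mathcal G_\sigma$, we get
$$\mathbb E_\sigma F(\iota)\ge e^{-s_0/(1-\eta)}\big(F(\sigma)+\eta\,\mathbb E_\sigma[\iota-\sigma]\big).$$

If $|D(\sigma)|>\varrho$ or $\mathbb E_\sigma[\iota-\sigma]\ge\varrho^2/2$, the right side is at least $\frac\eta2\varrho^2e^{-s_0/(1-\eta)}$. On the rest of $\mathcal A^c$ we have $|\mathbb E_\sigma\iota-1|\ge\varrho^2/2$, and Jensen's inequality gives $\mathbb E_\sigma F(\iota)\ge\varrho^4/8$. As $\eta$ is arbitrary,
$$\mathbb E_\sigma F(\iota)\ge e^{-2s_0-o(s)}\quad\text{on }\mathcal A^c.\tag{4}$$

The same bound holds for $\min\{F(\iota),1\}$. Indeed, $X$ moves by at most $\sqrt{2s}$, and the oscillation of $Z$ on $[a,2]$ has Gaussian tails. If $|D(\sigma)|>s$, then $F(\iota)\ge1$ with conditional probability at least $1/2$. If $|D(\sigma)|\le s$, the event $\{F(\iota)>Cs^2\}$ contributes at most $Ce^{-cs^2}$ to (4), so truncation loses only a factor $Cs^2$.

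**Step 3.** Multiply (3) and (4). Since $\chi_j^2/(2\mu_j)=\kappa_*-\kappa_*(1-\chi_j)$ and $\Psi(\kappa_*)=2$, the total exponent is
$$2s_0+\kappa_*\sum_{j=1}^m s_j-s_0\sum_{j=1}^m\frac{\kappa_*\mu_j}{1-\chi_j}=\kappa_*s .$$
Thus $V_-\ge e^{-\kappa_*s-o(s)}$. Together with A.1, this proves the lower bound. ∎

## B. Proof of the upper bound in Theorem 3

Fix $0<\lambda<\kappa(a)$ and let $s$ be large. Constants may depend on $\lambda$ and $a$.

**First phase.** For $i\in[a,1)$ set
$$\pi_j(i)=\frac{\lambda}{(1-i)(1-2\lambda\mu_j/i)}\ge\frac{\lambda}{1-i},\qquad \dot X_j=\frac{\pi_j}{\lambda}D_j .$$
The functions $\pi_j$ satisfy $\dot\pi_j=\pi_j^2(1/\lambda-2\mu_j/i^2)$. By Itô's formula,
$$\exp\Big(\lambda f(i)+\sum_j\pi_j(i)D_j(i)^2-\int_a^i\sum_j\frac{\mu_j\pi_j(z)}{z^2}\,dz\Big)$$
is a positive local martingale starting at $1$. The integral equals $(\Psi(\lambda)-\lambda)\log\frac1{1-i}+O(1)$, uniformly in $i$.

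End this phase at the first $\sigma$ with $f(\sigma)+\log\frac1{1-\sigma}=s$, and put $y=1-\sigma$. Optional stopping gives
$$\mathbb E\big[y^{\Psi(\lambda)}e^{\lambda|D(\sigma)|^2/y}\big]\le Ce^{-\lambda s}.$$
Since $\Psi(\lambda)\le2$ and $y\le1$, it follows that
$$\mathbb E\big[y^2+|D(\sigma)|^4\big]\le Ce^{-\lambda s}.\tag{5}$$

**Second phase.** The remaining budget $q=s-f$ starts at $\log(1/y)$. If $D(\sigma)=0$, stop. Otherwise let $\eta=s^{-1/2}$ and
$$U=\big(|D|^{2\eta}e^{-\eta q}+|D|^{4\eta}\big)^{1/\eta},\qquad p=2+2\,\frac{|D|^{4\eta}}{U^\eta}\in[2,4].$$
Apply $\dot X=(p-1)D/|D|^2$, and let $\iota$ be the time at which $q=0$.

We use $f$ as the clock, so that $di=|D|^2(p-1)^{-2}df$. Put $\bar\mu=\sum_j\mu_jD_j^2/|D|^2\le1$. In this clock, $\log|D|$ has drift and variance rate
$$-\frac1{p-1}+\frac{1/2-\bar\mu}{i^2(p-1)^2}\qquad\text{and}\qquad\frac{\bar\mu}{i^2(p-1)^2}.$$
Both are bounded. Hence $D$ neither vanishes nor explodes, and $\iota$ is finite.

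The first derivative of $\log U$ in $\log|D|$ is $p$, the second lies in $[0,\eta]$, and the derivative in $f$ is $2-p/2$. Since $p\ge2$, the drift of $U$ is largest when $\bar\mu=1$. Also $i^{-2}\le1+Cy$. The drift of $U$ divided by $U$ is therefore at most
$$2-\frac p2-\frac p{p-1}+\frac{p(p-1)+\eta}{2i^2(p-1)^2}\ \le\ -\frac{(p-2)^2}{2(p-1)}+C(\eta+y).$$

The phase has length $\log(1/y)\le s$, and $y\log(1/y)\le1$. At its start, $U\le2^{1/\eta}\max\{y|D|^2,|D|^4\}$. So at every value of the clock $f$ in this phase,
$$\mathbb E_\sigma U\le e^{C\sqrt s}\big(y^2+|D(\sigma)|^4\big).$$

At the end of the phase, $|D(\iota)|^2\le U$. Moreover,
$$(\iota-\sigma)^2\le\Big(\int|D|^2df\Big)^2\le s\int U\,df,\qquad \frac{(\iota-1)^2}{\iota}\le\frac{2y^2+2(\iota-\sigma)^2}{a}.$$
With (5), this gives $\mathbb EF(\iota)\le e^{-\lambda s+C\sqrt s}$. Let $\lambda\uparrow\kappa(a)$. ∎

## C. Preliminaries on LQAC and change of variables

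**Regret.** Put $\rho_t=\sum_{j<t}(u_j-K_\theta x_j)^2$. By completion of squares, a finite expected cost over $j<t$ equals
$$t\operatorname{tr}(P_\theta\Sigma_e)+g_\theta\,\mathbb E_\theta\rho_t-\mathbb E_\theta\, x_t^\top P_\theta x_t .$$
This gives the upper bound in
$$g_\theta\,\mathbb E_\theta\rho_{T'}-CT^{1/4}\le R_T(\theta)\le g_\theta\,\mathbb E_\theta\rho_T+C,\qquad\theta\in\Theta_T .\tag{6}$$

The lower bound holds whenever $R_T(\theta)\le T$. To see this, note that the expected cost over $[T',T)$ is at least $\mathbb E_\theta\,x_{T'}^\top P^{(T-T')}x_{T'}$, where $P^{(j)}$ are the Riccati iterates started at $0$. They converge geometrically to $P_\theta$, uniformly on $\Theta_T$, because $P^{(j)}\succeq cP_\theta$ with $c\in[0,1]$ implies $P^{(j+1)}\succeq cP_\theta+(1-c)Q$. Since $Q\succ0$, we also have $\mathbb E_\theta|x_{T'}|^2\le CT$. The cost over $[T',T)$ thus offsets the boundary term at $T'$ up to $o(1)$.

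**Gain.** The map $\theta\mapsto K_\theta$ is smooth near $\theta_0$, and for a linear map $\mathcal D$,
$$K_\theta-K_0=-g^{-1}\tilde B^\top PL+\mathcal D(\tilde L)+O(|\theta-\theta_0|^2).\tag{7}$$
To obtain the first term, differentiate the Riccati equation in a direction with $\tilde L=0$. This gives $dP=L^\top dP\,L$, hence $dP=0$. Then differentiate $rK_\theta+B^\top P_\theta(A+BK_\theta)=0$.

**Scaling.** Let $c_T=\sqrt{\gamma T}/g$. For a row vector $k$ and a column vector $b$, define
$$\langle k\rangle=(T/c_T)^{1/2}\,\Sigma^{1/2}k^\top,\qquad h(b)=\langle-g^{-1}b^\top PL\rangle .$$
Write $k[\cdot]$ for the inverse of $\langle\cdot\rangle$. If $b$ has covariance $\Sigma_e/(c_Ti)$, then $h(b)$ has covariance $\Lambda/i$. The range of $h$ is that of $\Lambda$. We identify it with $\mathbb R^m$ through an orthonormal eigenbasis.

## D. From policies to tracking strategies

Consider policies with $\sup_{\Theta_T}R_T=O(\sqrt T)$, possibly along a subsequence, and draw $\theta$ from $\Pi_T$. By (6), $\rho_{T'}=O_P(\sqrt T)$. The state is the optimally controlled state plus a stable filter of $u_t-K_\theta x_t$. Hence
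$$\max_{t\le T'}\Big|\sum_{j<t}x_jx_j^\top-t\Sigma\Big|=o_P(T).\tag{8}$$

Let $v_t=u_t-K_0x_t$ and $S_t=\nu_1I+\sum_{j<t}x_jx_j^\top$. Define $M_t$ and $\bar k_t$ by requiring, for all $k$,
$$\nu_2+\nu_1|k|^2+\sum_{j<t}(v_j-kx_j)^2=M_t+(k-\bar k_t)S_t(k-\bar k_t)^\top.\tag{9}$$
The system is the Gaussian regression
$$x_{t+1}-Lx_t-B_0v_t=\tilde Lx_t+\tilde Bv_t+e_{t+1},$$
and $M_t$ is the Schur complement of $S_t$ in its regularized Gram matrix. The posterior of $\tilde B$ at time $t$ is therefore $N(\hat b_t,\Sigma_e/M_t)$ for some $\hat b_t$. Put
$$I_t=M_t/c_T,\qquad X_t=\langle\bar k_t\rangle,\qquad Z_t=h(\hat b_t),\qquad F_T=|Z_{T'}-X_{T'}|^2+\frac{(I_{T'}-1)^2}{I_{T'}} .$$

By (8), the minimizer defining $N_{\varepsilon T}$ is within $O_P(T^{-1/4})$ of $K_\theta$, hence within $O_P(T^{-1/4}\sqrt{\log T})$ of $K_0$. The two penalties in (9) are $o_P(\sqrt T)$ at this point, so
$$I_{\varepsilon T}=N_{\varepsilon T}/\sqrt{\gamma T}+o_P(1).\tag{10}$$

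**Lemma 1.** *For $a,\varepsilon\in(0,1)$, and with $c_a=\min\{(1-a)^2,1/2\}$,*
$$\sup_{\Theta_T}\frac{R_T}{\sqrt{\gamma T}}-2\ \ge\ \mathbb E\min\{F_T,1\}-o(1)\ \ge\ c_a\,V_-(a,1/\varepsilon)\,\mathbb P(I_{\varepsilon T}\le a)-o(1).$$

**Proof.** *Step 1: the first inequality.* Take $k=K_\theta-K_0$ in (9). By (7) and the choice of prior, $\langle k\rangle=h(\tilde B)+o_P(1)$. With (8), this gives
$$\rho_{T'}/c_T=Y+o_P(1),\qquad Y=I_{T'}+|X_{T'}-h(\tilde B)|^2 .$$
By (6), $\sup_{\Theta_T}R_T/\sqrt{\gamma T}\ge\mathbb E\min\{Y,y_0\}-o(1)$ for every fixed $y_0$.

Given the data, $h(\tilde B)$ is $N(Z_{T'},\Lambda/I_{T'})$, so $Y$ has conditional mean $2+F_T$. Furthermore,
$$\mathbb E[\min\{Y,y_0\}\mid\text{data}]\ge2+\min\{F_T,1\}-\eta(y_0),$$
where $\eta(y_0)$ is deterministic and tends to $0$ as $y_0\to\infty$. Indeed, when $(I_{T'},X_{T'}-Z_{T'})$ lies outside a large compact subset of $(0,\infty)\times\mathbb R^n$, we have $Y\ge6$ with conditional probability at least $1/2$. On that compact set, Dini's theorem applies. This proves the first inequality.

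*Step 2: the information clock.* Once $u_t$ is chosen, $I_{t+1}$ and $X_{t+1}$ are known, and $Z_{t+1}-Z_t$ is conditionally $N(0,\Lambda(1/I_t-1/I_{t+1}))$. On $[I_t,I_{t+1}]$, interpolate $X$ linearly, and interpolate $Z$ by an independent Gaussian bridge. After $I_{T'}$, keep $X$ constant and continue $Z$ independently.

Let $\mathcal G_i$ contain the path of $Z$ up to $i$, together with the states and inputs of all times $t\le T'$ with $I_t\le i$. Then $Z$ is as in Problem 2, $X$ is adapted, and each $I_t$ is a stopping time.

*Step 3: the budget.* Put $d_t=v_t-\bar k_tx_t$ and $q_t=1+x_t^\top S_t^{-1}x_t$. The recursive least-squares formulas are
$$M_{t+1}-M_t=\frac{d_t^2}{q_t},\qquad \bar k_{t+1}-\bar k_t=\frac{d_t\,x_t^\top S_t^{-1}}{q_t},\qquad S_t^{-1}-S_{t+1}^{-1}=\frac{S_t^{-1}x_tx_t^\top S_t^{-1}}{q_t}.$$
For $t<t'$ and any vector $z$, the Cauchy–Schwarz inequality gives
$$\big((\bar k_{t'}-\bar k_t)z\big)^2\le(M_{t'}-M_t)\;z^\top(S_t^{-1}-S_{t'}^{-1})z .$$
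The same argument applies with fractional first and last steps. Combining it with (8), we obtain, uniformly in $i'\ge i\ge I_{\varepsilon T}$,
$$|X(i')-X(i)|^2\le(i'-i)\Big(\frac T{t(i)}-\frac T{t(i')}+o_P(1)\Big).\tag{11}$$
Here $t(i)$ is the last $t\le T'$ with $I_t\le i$.

*Step 4: a strategy.* Work on the $\mathcal G_a$-measurable event $\{I_{\varepsilon T}\le a\}$. Fix $\delta>0$ and put $a_l=a+l\delta$. Let $X^\delta$ be piecewise linear, with $X^\delta(a_0)=X(a_0)$ and $X^\delta(a_{l+1})=X(a_l)$. This process is adapted.

By (11), the budget used by $X^\delta$ on $[a,2]$ telescopes to at most $1/\varepsilon-1+o_P(1)$. Also $|X^\delta-X|\le\sqrt{2\delta/\varepsilon}$ on $[a,2]$, except on an event of vanishing probability.

Let $\iota$ be the point of $[a,2]$ nearest to $I_{T'}$. Project $X^\delta$ on the range of $\Lambda$, and freeze it at $\iota$ or when its budget reaches $1/\varepsilon$. This is a strategy for Problem 2, so its conditional expected truncated loss is at least $V_-(a,1/\varepsilon)$.

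If $\iota\ne I_{T'}$, then $F_T\ge c_a$. If $\iota=I_{T'}$, the truncated loss of the strategy is at most $\min\{F_T,1\}+2\sqrt{2\delta/\varepsilon}$, except on an event of vanishing probability. Letting $T\to\infty$ and then $\delta\to0$ proves the second inequality. ∎

## E. From tracking strategies to policies

**Lemma 2.** *For $\varepsilon<1/3$, we have $2\Delta(\varepsilon,\alpha)\le V_+(\alpha,1/\varepsilon-3)$.*

**Proof.** Put $s=1/\varepsilon-3$.

*Step 1: finite plans.* A *finite plan* uses a grid $i_l=\alpha+l\delta$, $0\le l\le J$. At $i_l$ it either stops or chooses a displacement $\xi_l=X(i_{l+1})-X(i_l)$, made at constant speed. It stops at $i_J$ at the latest. Each decision is constant on the cells of a finite partition, into boxes, of the values of $(Z(i_1),\dots,Z(i_l))$.

Finite plans with budget $s+1$ approximate the expected loss of any strategy in the definition of $V_+(\alpha,s)$ with finite expected loss. To see this, first bound $\iota$ by a constant, using dominated convergence. Elementary predictable processes of the above form are dense in $L^2(d\mathbb P\,di)$, so $\dot X$ can be approximated by them. Round $\iota$ up to the grid, and approximate the events $\{\iota\le i_l\}$ by finite unions of boxes, refining the grid if needed. Finally, stop before any stage that would exceed the budget $s+1$, which happens with vanishing probability. The losses converge in probability and are dominated by a constant plus $2\sup_i|Z(i)|^2$, so their expectations converge.

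It thus suffices to implement one finite plan with $\sum_l|\xi_l|^2/\delta\le s+1$.

*Step 2: the start of the policy.* For $t<T_0=T^{3/4}$, apply $u_t=K_0x_t+w_t$, where $w_t=\pm\sqrt{\alpha c_T/T_0}$ with independent fair signs. With $z_t=x_{t+1}-Lx_t-B_0w_t$, form the estimates
$$\hat b^{\,0}=\frac1{\alpha c_T}\sum_{t<T_0}z_tw_t,\qquad \hat L=\frac1{T_0}\sum_{t<T_0}z_tx_t^\top\Sigma^{-1}.$$
Let $\hat K$ be the projection of $K_0-g^{-1}(\hat b^{\,0})^\top PL+\mathcal D(\hat L)$ on the ball of radius $T^{-\beta}\log T$ around $K_0$. Apply $u_t=\hat Kx_t$ for $T_0\le t<\varepsilon T$.

*Step 3: the stages.* Put $t_0=\varepsilon$ and $X^0=0$. If the plan chooses $\xi_l$, set $X^{l+1}=X^l+\xi_l$ and
$$\varphi_l=\frac{|\xi_l|^2}\delta+\frac1J,\qquad\frac1{t_{l+1}}=\frac1{t_l}-\varphi_l,\qquad\omega_l=X^l+\frac{t_{l+1}}{t_{l+1}-t_l}\,\xi_l .$$
Since $\sum_l\varphi_l\le1/\varepsilon-1$, all the $t_l$ are at most $1$. During $[t_lT,t_{l+1}T)$, apply
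$$u_t=(\hat K+k[\omega_l])x_t+w_t .$$
Here $w_t$ has independent fair signs, constant magnitude, and total energy $c_T(\delta-|\xi_l|^2/\varphi_l)$.

At the end of the stage, let $\hat b^{\,l+1}$ be the ordinary least-squares estimate of $\tilde B$ from all the data, with $\tilde L$ estimated jointly. Pass $h(\hat b^{\,l+1}-\hat b^{\,0})$ to the plan as $Z(i_{l+1})$. When the plan stops, at $i_\ell$ say, apply $u_t=(\hat K+k[X^\ell])x_t$ until time $T$.

*Step 4: moment bounds.* Fix any sequence $\theta_T\in\Theta_T$. All gains are within a deterministic $o(1)$ of $K_0$, and $w_t=O(T^{-1/8})$. Let $x^\circ_{t+1}=Lx^\circ_t+e_{t+1}$ with $x_0^\circ=0$. Stability of $L$ gives $x_t-x_t^\circ=O(T^{-1/8})$ in every $L^p$, uniformly in $t$.

Burkholder's inequality and $\beta>1/8$ now give, in every $L^p$,
$$\hat b^{\,0}-\tilde B=\frac1{\alpha c_T}\sum_{t<T_0}e_{t+1}w_t+o(T^{-1/4}),\qquad \hat L-\tilde L=O(T^{-\beta-1/8}+T^{-3/8})=o(T^{-1/4}).$$
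Write $\zeta_l=h(\hat b^{\,l}-\tilde B)$. The projection defining $\hat K$ does not increase the distance to $K_\theta$, and it is inactive with probability tending to one. By (7), $\langle\hat K-K_\theta\rangle$ is bounded in every $L^p$ and equals $\zeta_0+o_P(1)$. In particular, $\rho_T/c_T$ is uniformly integrable.

Taking $K=\hat K$ in the definition of $N_{\varepsilon T}$, and using $T^{3/4-2\beta}\log^2T=o(\sqrt T)$, we find $\mathbb E N_{\varepsilon T}\le(\alpha+o(1))\sqrt{\gamma T}$. The policies are therefore $(\varepsilon,\alpha)$-delayed.

*Step 5: the limit along one branch.* The plan has finitely many possible decision sequences. Force one of them, $(\xi_0,\dots,\xi_{\ell-1},\text{stop})$, so that the schedule is deterministic. Let $\omega(\tau)$ equal $0$ before $\varepsilon$, $\omega_l$ on $[t_l,t_{l+1})$, and $X^\ell$ after $t_\ell$. Let $\mathcal W_l$ be the energy of $w$ before time $t_lT$, divided by $c_T$. Induction on $l$ gives
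$$\int_0^{t_l}(\omega-X^l)\,d\tau=0,\qquad \mathcal W_l+\int_0^{t_l}|\omega-X^l|^2d\tau=i_l .\tag{12}$$
Indeed, stage $l$ increases the second integral by $|\xi_l|^2t_lt_{l+1}/(t_{l+1}-t_l)=|\xi_l|^2/\varphi_l$.

By (12) and the law of large numbers, the least-squares regression of $u$ on $x$ up to time $t_lT$ has gain $\hat K+k[X^l]+o_P(T^{-1/4})$ and residual energy $c_T(i_l+o_P(1))$. Since $\sum_{t<t_lT}e_{t+1}x_t^\top=O_P(\sqrt T)$, partial regression gives
$$\sqrt{c_T}\,(\hat b^{\,l}-\tilde B)=\frac1{i_l\sqrt{c_T}}\sum_{t<t_lT}e_{t+1}\big(w_t+k[\omega(t/T)-X^l]\,x_t\big)+o_P(1).$$
The use of $K_0$ instead of $\hat K$ before $T_0$ changes the sum by only $O_P(T^{3/8-\beta}\log T)=o_P(T^{1/4})$. The formula also holds for $l=0$, by Step 4.

These sums are martingales, and they satisfy Lyapunov's condition by Step 4. By (12), after division by $\sqrt{c_T}$, their predictable covariation for indices $l\le l'$ tends to $i_l\Sigma_e$. The martingale central limit theorem shows that $(\zeta_0,\dots,\zeta_\ell)$ converges in law to a centered Gaussian vector with
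$$\operatorname{Cov}(\zeta_l,\zeta_{l'})=\Lambda/\max\{i_l,i_{l'}\}.$$
In this limit, $(\zeta_l-\zeta_0)_{l\le\ell}$ has the law of $(Z(i_l))_{l\le\ell}$ and is independent of $\zeta_\ell$. Using (12) once more,
$$\frac{\rho_T}{c_T}=\mathcal W_\ell+\int_0^1|\omega+\zeta_0|^2d\tau+o_P(1)=i_\ell+\big|X^\ell-(\zeta_\ell-\zeta_0)+\zeta_\ell\big|^2+o_P(1).$$

*Step 6: summing over branches.* The policy follows the forced branch exactly when that branch's statistics $(\zeta_l-\zeta_0)_{l\le\ell}$ fall in a certain finite union of boxes. The boundary of this set has limiting probability zero. Sum over the branches, and use uniform integrability and the independence of $\zeta_\ell$. This gives
$$\mathbb E\rho_T/c_T\ \longrightarrow\ \mathbb E\big[\iota+|D(\iota)|^2+1/\iota\big]=2+\mathbb EF(\iota).$$
The sequence $\theta_T$ was arbitrary, so the convergence is uniform on $\Theta_T$. The lemma follows from (6). ∎

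## F. Proofs of Theorems 1 and 2

The value $V_-(a,s)$ is nonincreasing in $s$, so Theorem 3 implies that it is positive for every $s$. Subsequences along which $\sup_{\Theta_T}R_T/\sqrt T\to\infty$ satisfy all our lower bounds trivially. We may therefore use Appendix D.

**Proof of Theorem 1.** Take an $(\varepsilon,\alpha)$-delayed sequence and $a\in(\alpha,1)$. By (10) and Markov's inequality, $\mathbb P(I_{\varepsilon T}\le a)\ge1-\alpha/a-o(1)$. Lemma 1 gives
$$2\Delta(\varepsilon,\alpha)\ge c_a\,(1-\alpha/a)\,V_-(a,1/\varepsilon)>0 .$$
By Theorem 3, $\liminf_{\varepsilon\to0}\varepsilon\log\Delta(\varepsilon,\alpha)\ge-\kappa(a)$, and we let $a\downarrow\alpha$. Lemma 2 and Theorem 3 give $\limsup_{\varepsilon\to0}\varepsilon\log\Delta(\varepsilon,\alpha)\le-\kappa(\alpha)$. ∎

**Proof of Theorem 2.** The bound $2$ follows from the first inequality of Lemma 1. It is attained by the policy of Appendix E with $\alpha=1$ and the plan that stops at once.

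Now take any sequence with limit $2$. By Lemma 1, $F_T\to0$ in probability and $\mathbb P(I_{\varepsilon T}\le a)\to0$ for every $a<1$. Since $I_{\varepsilon T}\le I_{T'}$, both tend to $1$ in probability. The first claim follows from (10).

By (11), $X_{T'}-X_{\varepsilon T}=o_P(1)$. Evaluate (9) at $k=\bar k_{\varepsilon T}$ for $t=T'$ and for $t=\varepsilon T$, and subtract. With (8), we obtain
$$\frac1{c_T}\sum_{\varepsilon T\le t<T'}(v_t-\bar k_{\varepsilon T}x_t)^2=I_{T'}-I_{\varepsilon T}+(1+o_P(1))\,|X_{T'}-X_{\varepsilon T}|^2=o_P(1).$$
This is the second claim, with $K=K_0+\bar k_{\varepsilon T}$. ∎
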